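\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Short Proofs of the Queue and Rate Bounds For Threshold Scheduling of Coded Packets With Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the scheduler of Garrido, Leith and Ag\"uero for a lossy path with delayed feedback, which sends a coded packet whenever a prediction of the receiver's virtual queue exceeds a threshold $\gamma$. Its analysis rests on two theorems, one bounding the queue and the other the rate. We prove each in a few lines, directly from the queue update. Let losses be i.i.d.\ with rate $p<1$. If the prediction never falls more than $\delta$ below the queue, then almost surely the queue is eventually at most $\gamma+\delta+1$. If $\gamma>0$ and the prediction never rises more than $\delta$ above the queue, then the expected fraction of slots left for information packets is asymptotically at least $1-p-\delta/\gamma$. The first bound is the original one. The second has a smaller constant than the original and needs no assumption on packet arrivals.
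\end{abstract}

\section{Introduction}

This paper is concerned with a sender that must choose, slot by slot, between a new information packet and a coded packet that can repair an earlier loss. The choice is hard because the receiver's reports are out of date. For example, a 100Mbps path with a 12ms round trip holds 100 packets of 1500 bytes, and the sender does not yet know which of these have been lost. With too few coded packets the unrepaired losses accumulate, while with too many the path is used wastefully.

Garrido, Leith and Ag\"uero \cite{GLA} treat the unrepaired losses as a virtual queue. Their sender predicts the current length of this queue and transmits a coded packet when the prediction exceeds a threshold $\gamma$. They give two guarantees, for i.i.d.\ losses with rate $0<p<1$ and prediction error at most $\delta$. The first \cite[Theorem~1]{GLA} is that the queue converges almost surely to the interval $[0,\gamma+\delta+1]$. The second \cite[Theorem~2]{GLA} is that, for $\gamma>0$ and under a persistence condition on the arrivals, the expected fraction of slots left for information packets is asymptotically at least
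\begin{align}
1-p-\frac{\frac12+\delta+(1+\delta)(1-p)}{\gamma}. \label{eq:old}
\end{align}
Both proofs depend on the dynamics of the prediction. The first derives two recursions for it, examines each over three ranges of the prediction, and adds a probabilistic argument over a window of past slots. The second combines a quadratic drift calculation with a separate lemma on the mean of the prediction.

Here we work with the true queue instead, and the dynamics of the prediction are never needed. When the true queue exceeds $\gamma+\delta$ the sender is coding, so the queue can only drain. This gives the first theorem. A coded packet is redundant only when the true queue is empty, and then the prediction is too high by at least $\gamma$. Counting such slots gives the second theorem, with the numerator in (\ref{eq:old}) reduced to $\delta$ and without the condition on arrivals. Neither proof uses a lemma, and the feedback delay appears in neither.

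\section{Related Work}

The model, the scheduler and the two theorems are due to Garrido \emph{et al.}\ \cite{GLA}, who build on the streaming code of Karzand \emph{et al.}\ \cite{Karzand}. The indicator of a redundant coded packet used below also comes from \cite[Section~IV-F]{GLA}, where it serves an approximate calculation for small $\gamma$ rather than the proof of the rate bound. For a backlogged sender, \cite[Lemma~3]{GLA} obtains another rate bound from a general theorem on perturbed dual subgradient updates. Among other coding schemes that use feedback, Sundararajan \emph{et al.}\ \cite{Sundararajan} work with virtual queues that measure the backlog of information, and Cohen \emph{et al.}\ \cite{Cohen} adapt the rate of repair packets to channel estimates. We know of no later proof of the two theorems of \cite{GLA}.

The techniques that we use are familiar in network control. Neely \cite[Lemma~3]{NeelyU} bounds a queue by a two-case induction: a short queue cannot grow much in one slot, and a long one is not allowed to grow. Our proof of the queue bound is this induction, with allowance for prediction error and for a large initial queue. Huang and Neely \cite[Section~III-C]{Huang} place thresholds so that an empty queue is never served, which is the idea behind the case of zero rate loss below. Summing a queue update to compare average rates is also standard, see for example \cite[proof of Theorem~1]{NeelyR}. Our contribution is to show that these elementary steps suffice for both theorems of \cite{GLA}, and that they sharpen the second.

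\section{Preliminaries}

\subsection{Path Model}

We use the model of \cite{GLA}. In slot $k=1,2,\dots$ the sender transmits an information packet ($S_k=1$, $C_k=0$), transmits a coded packet ($S_k=0$, $C_k=1$) or is idle ($S_k=C_k=0$). We set $X_k=1$ if slot $k$ is erased and $X_k=0$ otherwise. The $X_k$ are i.i.d.\ with mean $p$. Feedback reaches the sender after $d\ge0$ slots. In slot $k$ there are $Q^t_k$ information packets already waiting at the sender and $A_k\in\{0,1\}$ new arrivals.

\subsection{Virtual Receiver Queue}

A coded packet is a random linear combination of the preceding information packets, and in the model it makes up for any one outstanding loss. Writing $[x]^+=\max\{x,0\}$, the virtual receiver queue therefore obeys
\begin{align}
Q_{k+1}=[Q_k+S_kX_k-C_k(1-X_k)]^+, \label{eq:queue}
\end{align}
where $Q_1$ is any fixed non-negative integer. This queue is denoted $Q^r_k$ in \cite{GLA}. It is integer valued and changes by at most one in each slot.

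\section{Analysis of the Threshold Policy}

\subsection{Transmission Policy}

Given a threshold $\gamma\ge0$ and an estimate $\hat Q_k$ of $Q_k$, policy $P$ of \cite{GLA} selects
\begin{align}
C_k&=\begin{cases}1&\text{if }\hat Q_k>\gamma,\\ 0&\text{if }\hat Q_k<\gamma,\end{cases}\label{eq:policy}\\
S_k&=\min\{Q^t_k+A_k,\,1-C_k\}.
\end{align}
We allow either value of $C_k$ when $\hat Q_k=\gamma$. The estimator proposed in \cite{GLA} is
\begin{align}
\hat Q_k=Q_{k-d}+\sum_{j=k-d}^{k-1}\big(pS_j-(1-p)C_j\big), \label{eq:est}
\end{align}
where we take $Q_j=Q_1$ and $S_j=C_j=X_j=0$ for $j\le0$. Theorems~\ref{th:queue} and~\ref{th:rate} below apply to any estimator that meets their accuracy hypotheses.

\subsection{Accuracy of the Estimator}

We first record how accurate (\ref{eq:est}) is. This only supplies values for $\delta$, and is not used in the proof of either theorem.

\begin{lemma}\label{lem:acc}
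Estimator (\ref{eq:est}) satisfies, on every sample path,
\begin{align}
-dp\le Q_k-\hat Q_k\le d(1-p). \label{eq:acc}
\end{align}
If each $X_j$ is independent of the history consisting of the earlier losses and the decisions up to and including slot $j$, then also $E\big[[\hat Q_k-Q_k]^+\big]\le\frac12\sqrt{dp(1-p)}$.
\end{lemma}

\begin{proof}
We have $Q_k-\hat Q_k=\sum_{j=k-d}^{k-1}e_j$, where
\begin{align*}
e_j=Q_{j+1}-Q_j-pS_j+(1-p)C_j.
\end{align*}
By (\ref{eq:queue}), $e_j=0$ in an idle slot and $e_j\in\{-p,1-p\}$ in any other slot. This gives (\ref{eq:acc}).

Since $[x]^+\ge x$, (\ref{eq:queue}) also gives $e_j\ge(S_j+C_j)(X_j-p)$. Hence $\hat Q_k-Q_k\le M:=\sum_{j=k-d}^{k-1}(S_j+C_j)(p-X_j)$. Under the independence assumption the terms of $M$ are uncorrelated, with mean zero and variance at most $p(1-p)$. So $E\big[[M]^+\big]=\frac12E[|M|]\le\frac12\sqrt{dp(1-p)}$.
\end{proof}

\subsection{Bounding the Receiver Queue}

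The queue can grow far beyond the threshold only if the sender underestimates it.

\begin{theorem}\label{th:queue}
Consider policy $P$ and let $\delta\ge0$. On any sample path where $Q_k-\hat Q_k\le\delta$ for all $k$, we have for all $k\ge0$
\begin{align}
Q_{k+1}\le\max\Big\{\gamma+\delta+1,\ Q_1-\sum_{i=1}^{k}(1-X_i)\Big\}. \label{eq:qbound}
\end{align}
Consequently, if $p<1$ then on almost every such path $0\le Q_k\le\gamma+\delta+1$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
If $Q_k\le\gamma+\delta$ then $Q_{k+1}\le\gamma+\delta+1$. Otherwise $Q_k\ge1$ and $\hat Q_k\ge Q_k-\delta>\gamma$, so a coded packet is sent and $Q_{k+1}=Q_k-(1-X_k)$. Induction on $k$ gives (\ref{eq:qbound}). When $p<1$ the sum in (\ref{eq:qbound}) tends to infinity almost surely, which gives the last claim.
\end{proof}

Taking the estimator to be (\ref{eq:est}) gives \cite[Theorem~1]{GLA}. The condition $\delta\ge0$ is then no restriction, because $\hat Q_1=Q_1$. Bound (\ref{eq:qbound}) also shows how long convergence takes. The queue lies in $[0,\gamma+\delta+1]$ for good once there have been $Q_1$ unerased slots, and it lies there from the outset if $Q_1\le\gamma+\delta+1$.

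\subsection{Bounding the Rate Loss}

Overestimates are what cost rate. As in \cite{GLA}, we measure the rate by the fraction of slots left for information packets,
\begin{align*}
\hat s_k:=\frac1k\sum_{i=1}^k(1-C_i).
\end{align*}

\begin{theorem}\label{th:rate}
Consider policy $P$ with $\gamma>0$, and suppose $E\big[[\hat Q_i-Q_i]^+\big]\le\delta$ for all $i$. Then for all $k\ge1$
\begin{align}
E[\hat s_k]\ge1-p-\frac{\delta}{\gamma}-\frac{Q_1}{k}. \label{eq:rate}
\end{align}
If $\hat Q_i-Q_i<\gamma$ almost surely for all $i$, the term $\delta/\gamma$ can be omitted.
\end{theorem}

\begin{proof}
Let $R_i=1$ if $C_i=1$ and $Q_i=0$, and let $R_i=0$ otherwise. Then
\begin{align}
Q_{i+1}-Q_i\le X_i-C_i+R_i. \label{eq:step}
\end{align}
Indeed, by (\ref{eq:queue}) the left side is always at most $X_i$, and it equals $X_i-1$ when $C_i=1$ and $Q_i\ge1$. Summing (\ref{eq:step}) and using $Q_{k+1}\ge0$ gives
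\begin{align}
\hat s_k\ge1-\frac1k\sum_{i=1}^k(X_i+R_i)-\frac{Q_1}{k}. \label{eq:count}
\end{align}
If $R_i=1$ then $\hat Q_i-Q_i=\hat Q_i\ge\gamma$, by (\ref{eq:policy}). Hence $E[R_i]\le\delta/\gamma$ by Markov's inequality, and $E[R_i]=0$ if $\hat Q_i-Q_i<\gamma$ almost surely. Now take expectations in (\ref{eq:count}).
\end{proof}

The hypothesis $|\hat Q_k-Q_k|\le\delta$ of \cite[Theorem~2]{GLA} implies ours, and $\delta$ is smaller than the numerator in (\ref{eq:old}). That theorem therefore follows on letting $k\to\infty$ in (\ref{eq:rate}). Its other hypothesis, that $E[S_k|\hat Q_k]\ge\epsilon>0$ whenever $\hat Q_k\le\gamma$, is not needed. The only property of the losses used in the proof is that $E[X_i]=p$.

\subsection{Example: A Finite Threshold Without Rate Loss}

Bound (\ref{eq:old}) reaches the path capacity $1-p$ only in the limit $\gamma\to\infty$. For estimator (\ref{eq:est}) a finite threshold is enough.

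\begin{corollary}\label{cor:finite}
Consider policy $P$ with estimator (\ref{eq:est}), $Q_1=0$ and $\gamma>dp$. Then for all $k\ge1$ we have $E[\hat s_k]\ge1-p$, and $Q_k\le\gamma+d(1-p)+1$ on every sample path.
\end{corollary}

\begin{proof}
By (\ref{eq:acc}), $\hat Q_k-Q_k\le dp<\gamma$, so the last part of Theorem~\ref{th:rate} applies. Again by (\ref{eq:acc}), Theorem~\ref{th:queue} applies with $\delta=d(1-p)$.
\end{proof}

For instance, take $d=100$ and $p=0.1$. With the worst-case accuracy $\delta=2d\max\{p,1-p\}$ given in \cite{GLA}, bound (\ref{eq:old}) allows a rate loss of $343.4/\gamma$. Corollary~\ref{cor:finite} shows that there is none once $\gamma>10$.

Like the two theorems of \cite{GLA}, these results concern the queue length and the use of slots. They do not bound the time until decoding, which takes place when the queue empties. The distinction matters for large thresholds. If $\gamma>dp+1$ then by (\ref{eq:acc}) no coded packet is sent when $Q_k=1$, so a non-empty queue never empties.

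\section{Conclusions}

We have proved the queue and rate theorems of Garrido, Leith and Ag\"uero directly from the update of the receiver queue. A uniform bound on underestimates gives the first by a two-case induction. A bound on the mean overestimate gives a stronger form of the second by summing one inequality. The estimator and the feedback delay enter only through these accuracy bounds, so both proofs apply unchanged to any other predictor for which such bounds are available.

\end{document}
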